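\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bom}{\boldsymbol{\omega}}
\newcommand{\tm}{\widetilde{m}}
\newcommand{\band}{\mathcal{C}}

\begin{document}

\title[Swarm-based random descent, one agent at a time]{Convergence of Swarm-Based Random Descent,\\ One Agent at a Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the convergence theorems of Tadmor and Zengino\u{g}lu for swarm-based random descent. The original argument estimates the progress of the lowest height in the swarm at every step, through a three-case comparison of the lowest and heaviest agents. We follow each agent separately instead. Its height has a limit, and its mass tends to zero unless that limit is the lowest one. Convergence to a band of critical points of equal height follows at once. For a loss of flatness $\beta$, the pigeonhole principle then gives the sharp rate $n^{-\beta/(2-\beta)}$, exponential if $\beta=2$, for every mass transfer parameter $q$. The earlier rate was $n^{-\beta/(2q+2-\beta)}$.
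\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction. The importance of individual heights.}

\noindent
This paper concerns the Swarm-Based Random Descent (SBRD) method of Tadmor and Zengino\u{g}lu \cite{TZ}, a randomized version of the swarm-based gradient descent of \cite{LTZ}. The method seeks to minimize a non-convex loss $F$ using finitely many agents, with positions, masses and heights
\[
\bx_i^n\in\R^d,\qquad m_i^n>0,\qquad F_i^n:=F(\bx_i^n),\qquad \sum_i m_i^n=1 .
\]
We recall the two stages of an iteration before describing the results.

\smallskip\noindent
{\bf Mass transfer}. Let $F^n_{\min}$ and $F^n_{\max}$ be the extreme heights at time $n$, and let $i_n$ be the index of a lowest agent. This agent collects mass from the others,
\begin{equation}\label{eq:mass}
\left\{\begin{aligned}
m_i^{n+1}&=(1-\eta_i^n)m_i^n,\qquad i\ne i_n,\\
m_{i_n}^{n+1}&=m_{i_n}^n+\sum_{i\neq i_n}\eta_i^nm_i^n,
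\end{aligned}\right.
\qquad
\eta_i^n:=\Big(\frac{F_i^n-F^n_{\min}}{F^n_{\max}-F^n_{\min}+\epsilon}\Big)^q .
\end{equation}
Here $q\geq1$, $\epsilon\geq0$ and $0/0:=0$. An agent left without mass is eliminated. Given a tolerance $\tau\geq0$, one also eliminates every agent $i\neq i_n$ with $m_i^n<\tau$ and passes its mass to $i_n$.

We call the swarm \emph{selective} if $\epsilon=0$ or $\tau>0$. Both the iteration \cite[(2.1)]{TZ}, where $\epsilon=0$, and its implementation \cite[Algorithm 2.3]{TZ}, where $\tau>0$, are selective. We shall also cover the remaining case $\epsilon>0=\tau$, in which no agent is ever eliminated.

\smallskip\noindent
{\bf Direction and step size}. Each agent then moves according to
\begin{equation}\label{eq:step}
\bx_i^{n+1}=\bx_i^n-h_i^n\bp_i^n,\qquad \bp_i^n=|\nabla F(\bx_i^n)|\,\bom_i^n,\qquad \bom_i^n=r\bu+\sqrt{1-r^2}\,\bv .
\end{equation}
The unit vector $\bu$ points along $\nabla F(\bx_i^n)$, and is arbitrary if this gradient vanishes. The vector $\bv$ and the number $r$ are drawn independently, afresh at each step: $\bv$ is uniform among the unit vectors orthogonal to $\bu$, and $r$ is uniform in
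\begin{equation}\label{eq:cone}
\tfrac12(1+\tm_i^{n+1})\leq r\leq1,\qquad \tm_i^{n+1}:=\frac{m_i^{n+1}}{\max_jm_j^{n+1}} .
\end{equation}
This sampling requires $d\geq2$. Sections \ref{sec:protocol} and \ref{sec:conv} use only the inequalities \eqref{eq:cone}, so they apply to every realization, and also to the gradient direction $r=1$ in any dimension. Given $h_0>0$ and $\gamma,\lambda\in(0,1)$, the step size $h_i^n$ is the first of $h=h_0,\gamma h_0,\gamma^2h_0,\ldots$ to pass the test
\begin{equation}\label{eq:test}
F(\bx_i^n-h\bp_i^n)\leq F_i^n-\tfrac12\lambda\tm_i^{n+1}h|\nabla F(\bx_i^n)|^2 .
\end{equation}

\smallskip\noindent
{\bf The convergence theorems}. Let $j_{n+1}$ be the index of a heaviest agent after the $n$th transfer, so that $\tm^{n+1}_{j_{n+1}}=1$, and set
\[
\bX_-^n:=\bx^n_{i_n},\qquad \bX_+^n:=\bx^n_{j_{n+1}} .
\]
The main results of \cite{TZ}, Theorems 3.2 and 3.3 there, make three assertions about a bounded swarm.
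\begin{itemize}
\item[(A)] The combined sequence $\{\bX^n_\pm\}$ has subsequences which converge to critical points of $F$, all of the same height $F^*$.
\item[(B)] If distinct critical points have distinct heights, then the entire combined sequence converges to one of them.
\item[(C)] If $F$ is analytic with minimal flatness $\beta$, then $F(\bX^n_-)-F^*\lesssim n^{-\beta'}$ along convergent subsequences, where $\beta'=\beta/(2q+2-\beta)$.
\end{itemize}
The limits are called local minima in \cite{TZ}, in the sense that $\nabla F$ vanishes there. We say critical points, since a single agent started at a saddle never moves. Assertions (A) and (B) are proved in Theorem \ref{thm:band}, and a stronger form of (C) in Theorem \ref{thm:rate}. No result of \cite{TZ,LTZ} is used.

\subsection{Why following individual agents is simpler}
The proof in \cite{TZ} bounds the decrement $F^n_{\min}-F^{n+1}_{\min}$ from below at each step. The obstacle is that the lowest agent may be very light, and then \eqref{eq:test} guarantees almost no progress. Three cases are therefore distinguished: the lowest agent is the heaviest, or lies slightly below it, or lies far below it. In the last case its relative mass is estimated by the $q$th power of the gap. The outcome is the summability of
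\begin{equation}\label{eq:old}
\min\big\{|\nabla F(\bX^n_+)|,|\nabla F(\bX^n_-)|\big\}^{2q+2}.
\end{equation}
This approach goes back to \cite{LTZ}, and the exposition \cite{Tikko} has the same three cases. We know of no other proof. The later papers \cite{DGLT,GW} analyze different dynamics, driven by noise and by inertia respectively.

We never estimate the one-step progress of $F^n_{\min}$. Each sequence $n\mapsto F^n_i$ is monotone, a fact which serves in \cite{TZ} to bound the range of heights. Consequently, an agent keeps whatever progress it made while it was the heaviest. Adding up this progress over the agents gives $\nabla F(\bX^n_+)\to0$, and looking at the agent which is heaviest most often gives the rate. The three cases and the estimate of the mass by the gap are not needed, and $q$ drops out of the exponents.

The remaining tools are classical for a single agent: the step size bound and telescoping sum for backtracking \cite{Armijo}, \cite[\S3]{NW}, and the passage from a gradient inequality to a rate \cite{Polyak,AB}.

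Finally, \eqref{eq:old} controls only the smaller of two gradients, while (B) requires both to vanish in the limit. This step is not justified in \cite{TZ}. For selective swarms it follows from the elementary bound \eqref{eq:floor} below. Section \ref{sec:noelim} is a complement, not used elsewhere, which extends (B) to swarms without elimination.

\section{Swarm-Based Random Descent (SBRD). Consequences of the protocol}\label{sec:protocol}

As in \cite[\S3]{TZ}, the swarm is assumed to be bounded and the loss to be smooth where the swarm explores. Precisely, all $\bx^n_i$ lie in a compact set $\Omega$; the loss is $C^1$ on an open set containing $\Omega$ and the trial segments $\{\bx_i^n-h\bp_i^n: 0\leq h\leq h_0\}$; and $\nabla F$ is $L$-Lipschitz along these segments. We put $M:=\max_\Omega F-\min_\Omega F$.

\medskip\noindent
{\bf The descent property}. Let $h\leq\min\{h_0,1/L\}$. By Taylor's formula and \eqref{eq:cone},
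\[
F(\bx_i^n-h\bp_i^n)\leq F_i^n-\Big(r-\frac{Lh}{2}\Big)h|\nabla F(\bx_i^n)|^2\leq F_i^n-\tfrac12\tm_i^{n+1}h|\nabla F(\bx_i^n)|^2 ,
\]
so $h$ passes the test \eqref{eq:test}. Backtracking thus stops with $h_i^n\geq h_*:=\min\{h_0,\gamma/L\}$, and
\begin{equation}\label{eq:descent}
F_i^{n+1}\leq F_i^n-c\,\tm_i^{n+1}|\nabla F(\bx_i^n)|^2,\qquad c:=\tfrac12\lambda h_* .
\end{equation}

\medskip\noindent
{\bf The surviving agents}. The number of agents can drop only finitely many times. (This remains true if nearby agents are merged, as in \cite[Algorithm 2.3]{TZ}.) Since (A)--(C) are asymptotic statements, we count time from the last drop and label the survivors $1,\ldots,N$. They obey \eqref{eq:mass} and \eqref{eq:descent} for all $n\geq0$. Moreover,
\begin{equation}\label{eq:floor}
\inf_{i,n}m_i^n>0\qquad\text{if the swarm is selective.}
\end{equation}
Indeed, if $\epsilon=0$ then $F^n_{\max}=F^n_{\min}$ for all $n$, or else a highest agent would be eliminated; so the masses are constant. If $\epsilon,\tau>0$, a survivor sheds mass only when it has at least $\tau$, and it sheds a fraction at most $\bar\eta:=(M/(M+\epsilon))^q<1$; so $m_i^n\geq\min\{m_i^0,(1-\bar\eta)\tau\}$.

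\section{Convergence and error analysis}\label{sec:conv}

\subsection{Convergence to a band of critical points}
By \eqref{eq:descent}, each height $F_i^n$ decreases to a limit $F_i^\infty$. Define the lowest limiting height and its band of critical points,
\[
F^*:=\min_iF_i^\infty,\qquad \band:=\{\bx\in\Omega:\ \nabla F(\bx)=0,\ F(\bx)=F^*\}.
\]

\begin{proposition}\label{prop:main}
The SBRD iterations satisfy $F(\bX^n_\pm)\to F^*$ and
\begin{equation}\label{eq:sum}
\sum_{n=0}^\infty\sum_{i=1}^N\tm_i^{n+1}|\nabla F(\bx_i^n)|^2\leq\frac{NM}{c}.
\end{equation}
\end{proposition}

\begin{proof}
Summing \eqref{eq:descent} over $n$ and $i$ gives \eqref{eq:sum}. Consider an agent with $F_i^\infty>F^*$. Since $F^n_{\min}\to F^*$, we have $i\ne i_n$ for large $n$, and
\[
\eta_i^n\longrightarrow\Big(\frac{F_i^\infty-F^*}{\max_jF_j^\infty-F^*+\epsilon}\Big)^q>0 .
\]
Hence $m_i^n\to0$ by \eqref{eq:mass}, whereas a heaviest agent has mass at least $1/N$. For large $n$, therefore, both $i_n$ and $j_{n+1}$ are among the finitely many agents whose heights tend to $F^*$.
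\end{proof}

\begin{theorem}\label{thm:band}
The band $\band$ is nonempty and contains all limit points of $\{\bX^n_+\}$, and all limit points of $\{\bX^n_-\}$ have height $F^*$. For a selective swarm, $\band$ contains all limit points of the combined sequence $\{\bX^n_\pm\}$. If in addition distinct critical points in $\Omega$ have distinct heights, then the entire combined sequence converges to a critical point.
\end{theorem}

\begin{proof}
Limit points exist because $\Omega$ is compact, and they have height $F^*$ by Proposition \ref{prop:main}. Since $\tm^{n+1}_{j_{n+1}}=1$, the bound \eqref{eq:sum} gives $\nabla F(\bX^n_+)\to0$. In a selective swarm all the weights $\tm_i^{n+1}\geq m_i^{n+1}$ are bounded away from zero by \eqref{eq:floor}, so \eqref{eq:sum} gives $\nabla F(\bX^n_-)\to0$ too. Under the last hypothesis $\band$ is a single point, and a bounded sequence with only one limit point converges.
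\end{proof}

\subsection{Flatness and the rate of convergence}
\L ojasiewicz's inequality \cite{Loj} states that if $F$ is real analytic near a critical point $\bx^*$, then there are $\beta\in(1,2]$ and $\mu>0$ such that
\begin{equation}\label{eq:loj}
\mu|F(\bx)-F(\bx^*)|\leq|\nabla F(\bx)|^\beta\qquad\text{for all $\bx$ near $\bx^*$.}
\end{equation}
The inequality persists locally when $\beta$ is lowered, so by compactness one exponent serves all critical points in $\Omega$. This is what it means for $F$ to have \emph{minimal flatness} $\beta$. Covering $\band$ by finitely many such neighborhoods, we obtain an open set $\mathcal N\supset\band$ and a single $\mu>0$ for which
\begin{equation}\label{eq:lojband}
\mu|F(\bx)-F^*|\leq|\nabla F(\bx)|^\beta,\qquad\bx\in\mathcal N .
\end{equation}

\begin{theorem}\label{thm:rate}
Let $F$ be analytic with minimal flatness $\beta\in(1,2]$, or merely assume \eqref{eq:lojband}. Set $a:=c\mu^{2/\beta}$ and $s:=(2-\beta)/\beta$. Whether or not the swarm is selective, there is $n_0$ such that for all $n>n_0$,
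\begin{equation}\label{eq:rate}
0\leq F(\bX^n_-)-F^*\leq
\begin{cases}
\Big(\dfrac{N}{sa\,(n-n_0)}\Big)^{\frac{\beta}{2-\beta}},&\beta<2,\\[3mm]
M\exp\big(-a(n-n_0)/N\big),&\beta=2 .
\end{cases}
\end{equation}
\end{theorem}

\begin{proof}
By Theorem \ref{thm:band}, $\bX^k_+\in\mathcal N$ for all $k$ from some $n_0$ on. The errors $E_i^k:=F_i^k-F^*$ are nonnegative and nonincreasing in $k$. Some agent $j$ satisfies $j=j_{k+1}$ for at least $(n-n_0)/N$ of the steps $k=n_0,\ldots,n-1$. At each of these steps, \eqref{eq:descent} and \eqref{eq:lojband} give
\[
E_j^k-E_j^{k+1}\geq a\,(E_j^k)^{1+s}.
\]
Since $F(\bX^n_-)-F^*\leq E_j^n$, it suffices to bound $E^n_j$, and we may assume $E_j^n>0$. If $s=0$, each of these steps multiplies the error by at most $1-a\leq e^{-a}$, which proves the second bound. If $s>0$, the convexity of $t\mapsto t^{-s}$ shows that at each of these steps
\[
(E_j^{k+1})^{-s}-(E_j^k)^{-s}\geq s\,(E_j^k)^{-1-s}\,(E_j^k-E_j^{k+1})\geq sa .
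\]
The left side is nonnegative at all other steps. Hence $(E_j^n)^{-s}\geq sa(n-n_0)/N$.
\end{proof}

Since $\beta/(2-\beta)>\beta'$, Theorem \ref{thm:rate} gives $F(\bX^n_-)-F^*=o(n^{-\beta'})$ along the full sequence. Thus, despite the factor $N$ in \eqref{eq:rate}, the bound $(C/n)^{\beta'}$ of \cite[Theorem 3.3]{TZ} holds for large $n$ with \emph{any} constant $C>0$. Here, as in \cite{TZ}, the time from which the rate applies depends on the run. This completes the proof of (A), (B) and (C).

\begin{remark}
The exponent in \eqref{eq:rate} cannot be improved. Take $F(\bx)=|\bx|^{2k}$ with an integer $k\geq2$, so that $\beta=2k/(2k-1)$, and start a single agent at a small $\bx^0\ne0$. The step $h_0$ is always accepted, and $|\bx^{n+1}|=|\bx^n|-2kh_0|\bx^n|^{2k-1}$. Hence $|\bx^n|^{2-2k}\sim2k(2k-2)h_0n$, and $F(\bx^n)$ is of exact order $n^{-k/(k-1)}=n^{-\beta/(2-\beta)}$.
\end{remark}

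\section{SBRD without elimination}\label{sec:noelim}

Selectivity played no role in (A) or (C). When $\epsilon>0=\tau$, the mass bound \eqref{eq:floor} is no longer available for (B), but the randomness of the directions replaces it.

We use L\'evy's extension of the Borel--Cantelli lemma \cite[\S12.15]{Williams}: given a filtration $(\mathcal F_n)$ and events $A_n\in\mathcal F_{n+1}$, almost surely $\sum_n\mathbb P(A_n\,|\,\mathcal F_n)=\infty$ implies that infinitely many $A_n$ occur. Applying it near the limit points of a random search is a known device; see e.g.\ \cite{GH}.

\begin{theorem}
Let $\epsilon>0=\tau$ and $d\geq2$, and assume that distinct critical points in $\Omega$ have distinct heights. Then the combined sequence $\{\bX^n_\pm\}$ converges almost surely to a critical point.
\end{theorem}

\begin{proof}
Let $\mathcal F_n$ be the history just before the directions $\bom_i^n$ are drawn. Fix a realization for which L\'evy's implication holds for all the sequences of events $A_n=\{\bx_i^n\in U,\ \bom_i^n\in V\}$, where $i$ is any agent and $U,V$ range over countable bases of $\R^d$ and $\mathbb S^{d-1}$.

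By Theorem \ref{thm:band}, $\band$ is a single point $\bX^*$ and $\bX^n_+\to\bX^*$. It suffices to show that every agent with $F_i^\infty=F^*$ tends to $\bX^*$, since $i_n$ is among these agents for large $n$. Let $K$ be the set of limit points of such an agent, other than $\bX^*$. Then $K\cup\{\bX^*\}$ is closed, and $K$ lies in the $C^1$ hypersurface $\Sigma:=\{F=F^*,\ \nabla F\neq0\}$. We must show that $K$ is empty.

We claim that for each $\bx\in K$, the set $K$ contains a nonempty relatively open piece $P_\bx$ of a sphere centered at $\bx$. Along a subsequence with $\bx_i^n\to\bx$, the bound \eqref{eq:sum} forces $\tm_i^{n+1}\to0$. By \eqref{eq:step} and \eqref{eq:cone}, the conditional laws of $\bom_i^n$ along this subsequence converge weakly to a law whose support is the cap
\[
\Gamma:=\big\{\bom\in\mathbb S^{d-1}:\ \langle\bom,\nabla F(\bx)\rangle\geq\tfrac12|\nabla F(\bx)|\big\}.
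\]
Thus $\sum_n\mathbb P(A_n\,|\,\mathcal F_n)=\infty$ whenever $U$ contains $\bx$ and $V$ meets $\Gamma$. It follows that $(\bx,\bom)$ is a limit point of $(\bx_i^n,\bom_i^n)$ for every $\bom\in\Gamma$. The step sizes lie in the finite set $H:=\{\gamma^kh_0\}_{k\geq0}\cap[h_*,h_0]$. Passing to the limit in \eqref{eq:step}, we see that $\Gamma$ is covered by the finitely many closed sets
\[
\big\{\bom\in\mathbb S^{d-1}:\ \bx-h|\nabla F(\bx)|\,\bom\in K\cup\{\bX^*\}\big\},\qquad h\in H .
\]
One of them has nonempty interior in $\mathbb S^{d-1}$. Deleting $\bX^*$ from the corresponding piece of sphere proves the claim.

If $K$ were nonempty, the claim would make it uncountable. Then $\Sigma$ would contain uncountably many sets $P_\bx$ of positive $(d-1)$-dimensional measure. Their pairwise intersections are null, because the spheres have different centers. This is impossible, since the surface measure of $\Sigma$ is $\sigma$-finite.
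\end{proof}

\begin{thebibliography}{10}

\bibitem{Armijo}
Larry Armijo.
\newblock Minimization of functions having Lipschitz continuous first partial derivatives.
\newblock {\em Pacific Journal of Mathematics}, 16(1):1--3, 1966.

\bibitem{AB}
H\'edy Attouch and J\'er\^ome Bolte.
\newblock On the convergence of the proximal algorithm for nonsmooth functions involving analytic features.
\newblock {\em Mathematical Programming}, 116:5--16, 2009.

\bibitem{DGLT}
Zhiyan Ding, Martin Guerra, Qin Li, and Eitan Tadmor.
\newblock Swarm-based gradient descent meets simulated annealing.
\newblock {\em SIAM Journal on Numerical Analysis}, 62(6):2745--2781, 2024.

\bibitem{GH}
Dan Greenstein and Nadav Hallak.
\newblock Achieving directional-stationarity from a single random direction step.
\newblock {\em arXiv preprint arXiv:2605.22045}, 2026.

\bibitem{GW}
Xuelong Gu and Qi Wang.
\newblock Energy-stable swarm-based inertial algorithms for optimization.
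\newblock {\em arXiv preprint arXiv:2507.09909}, 2025.

\bibitem{Loj}
Stanis{\l}aw {\L}ojasiewicz.
\newblock Ensembles semi-analytiques.
\newblock {\em IHES notes}, 1965.

\bibitem{LTZ}
Jingcheng Lu, Eitan Tadmor, and An{\i}l Zengino\u{g}lu.
\newblock Swarm-based gradient descent method for non-convex optimization.
\newblock {\em Communications of the American Mathematical Society}, 4:787--822, 2024.

\bibitem{NW}
Jorge Nocedal and Stephen~J. Wright.
\newblock {\em Numerical Optimization}.
\newblock Springer, second edition, 2006.

\bibitem{Polyak}
Boris~T. Polyak.
\newblock Gradient methods for the minimisation of functionals.
\newblock {\em USSR Computational Mathematics and Mathematical Physics}, 3(4):864--878, 1963.

\bibitem{TZ}
Eitan Tadmor and An{\i}l Zengino\u{g}lu.
\newblock Swarm-based optimization with random descent.
\newblock {\em Acta Applicandae Mathematicae}, 190:2, 2024. Numbering follows arXiv:2307.12441.

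\bibitem{Tikko}
Janina Tikko.
\newblock Introduction: Swarm-based gradient descent for non convex optimization.
\newblock Bachelor thesis, University of Cologne, 2023. arXiv:2404.00005.

\bibitem{Williams}
David Williams.
\newblock {\em Probability with Martingales}.
\newblock Cambridge University Press, 1991.

\end{thebibliography}

\end{document}
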